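# Stacking Without a Lipschitz Constant: Sharp Limits for the Statistical Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Statsformer (Zhang et al., 2026) guards against unreliable LLM priors by stacking $L$ candidate predictors. For Lipschitz losses it competes with their best convex combination. When only the tails of the candidates' losses are controlled, its guarantee covers only the best single candidate. We determine how much of the stronger guarantee can be recovered, in the worst case over nonnegative convex losses, for a fixed library of $L\ge4$ candidates and $n$ validation points. If the candidates' losses are at most $\sigma$, the optimal excess risk of a linear meta-learner is of order $\sigma\min\{1,\sqrt{L/n}\}$. For scalar predictions, a new rule that nudges the stack toward the extreme predictions at each test point improves this to the optimal $\sigma\min\{1,\sqrt{\log L/n}\}$. If the losses are sub-Gaussian at scale $\sigma$ and $L\le n$, the optimal scalar rate is $\sigma\log L/\sqrt n$, so the model-selection rate $\sigma\sqrt{\log L/n}$ is unattainable. In both tail classes we obtain the rate, up to universal constants, for every sample size and output dimension. Our procedure takes the tail class and $\sigma$ as inputs.

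## 1 Introduction

Stacking is a common safeguard against unreliable side information. Statsformer (Zhang et al., 2026) trains learners with and without an LLM-derived feature prior and fits convex weights to their out-of-fold predictions. Its safety claim is an oracle inequality, which its authors call the *statistical floor*.

That paper proves two versions of the floor. Its Theorem 1 competes with every convex combination of the candidates, with an error proportional to the Lipschitz constant of the loss. Its Proposition 2 drops the Lipschitz condition and asks only that each candidate's centered loss be sub-Gaussian. The rate remains $\sqrt{\log L/n}$, but both the procedure and the benchmark retreat to a single candidate. We ask whether this retreat is necessary.

The two assumptions can be far apart. A misleading prior can make a candidate overconfident. With probabilities clipped at $p_0$, the log loss has range $\log(1/p_0)$ and Lipschitz constant $1/p_0$. More generally, a tail condition on the candidates says nothing about the slope of the loss between their predictions.

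Classical convex aggregation treats the squared loss or assumes control of gradients (Juditsky and Nemirovski, 2000; Tsybakov, 2003). The closest work without such control is on bounded-range convex optimization. There, continuous exponential weights give a rate of order $\sqrt{L\log n/n}$ on the simplex (Bubeck, 2011), and Feldman (2016) shows that empirical risk minimization can fail altogether. Gradient bounds have also been removed for the log loss specifically (Rakhlin and Sridharan, 2015; Orseau et al., 2017). We know of no earlier bound that is logarithmic in $L$ for all bounded convex losses.

All our results concern nonnegative convex losses and a library that is independent of the validation data. Our contributions are the following.

- ***A barrier for linear meta-learners.*** With losses bounded by $\sigma$, every rule that outputs fixed coefficients, even signed ones with an intercept, has worst-case excess risk of order at least $\sigma\min\{1,\sqrt{L/n}\}$. This is tight (Theorem 3).
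- ***A floor with no Lipschitz constant.*** For bounded losses and predictions in $\mathbb R^d$ with $d\le L$, *nudged stacking* has excess risk $O(\sigma\sqrt{d\log(eL/d)/n})$ (Theorem 1). For fixed $d$, the required sample size drops from order $L$ to order $\log L$.
- ***The exact cost of unbounded losses.*** We prove matching lower bounds for bounded and sub-Gaussian losses for all $n$, all $d$ and all $L\ge4$ (Theorem 2). With only $q\ge3$ moments, $q$ fixed and $n\ge L^2$, the scalar rate is $\sigma L^{1/q}/\sqrt n$ (Theorem 4).

## 2 Preliminaries: Tail Conditions and Minimax Risk

**Convex aggregation.** Let $\mathcal U\subseteq\mathbb R^d$ be convex. The loss $\ell:\mathcal U\times\mathcal Y\to[0,\infty)$ is convex in its first argument and has a measurably chosen subgradient at every point. We are given candidates $f_1,\dots,f_L:\mathcal X\to\mathcal U$ and $n$ independent observations from $P$. For $\pi$ in the simplex $\Delta$, write

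$$f_\pi=\sum_l\pi_lf_l,\qquad R(f)=\mathbb E\,\ell(f(X),Y),\qquad R^*=\min_{\pi\in\Delta}R(f_\pi).$$

**Tail conditions.** Put $\ell_l=\ell(f_l(X),Y)$. For $\theta\in[0,1/2]$ we assume

$$\|\ell_l\|_q\le\sigma q^{\theta}\qquad\text{for all } l \text{ and all } q\ge1. \tag{1}$$

The case $\theta=0$ means $\ell_l\le\sigma$ almost surely. Up to a constant factor in $\sigma$, the case $\theta=1/2$ is the hypothesis of Proposition 2 of Zhang et al. together with $R(f_l)\le\sigma$. Our lower bounds therefore apply under their hypothesis, while our upper bounds use this additional control of the means.

**Minimax risk.** Define

$$\mathcal E_\theta=\sup_{\ell,\,f_1,\dots,f_L}\ \inf_{\hat f}\ \sup_{P\text{ satisfying }(1)}\big[\mathbb E R(\hat f)-R^*\big].$$

The infimum is over all procedures, possibly randomized. Let $\mathcal E^{\rm lin}_\theta$ be the same quantity for *linear meta-learners*. These output $\hat b+\sum_l\hat\pi_lf_l$, with arbitrary data-dependent $\hat\pi\in\mathbb R^L$ and $\hat b\in\mathbb R^d$.

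Our rates are expressed through

$$m=\min\{d+1,L\},\qquad r=\min\Big\{1,\sqrt{\frac{m\,(2+\log(L/m))}{n}}\Big\},\qquad \Lambda=3+\log\min\Big\{\frac Lm,\frac1r\Big\}.$$

The letters $c,C$ denote positive universal constants. The symbols $\gtrsim$ and $\asymp$ hide only such constants.

## 3 The Nudged Stacking Framework

Consider scalar predictions and a bounded loss. Between the smallest and the largest prediction, the loss can be very steep only near an endpoint, and there it decreases as one moves inward. A little extra weight on *both* extreme candidates therefore costs little and gains most when the gradient is largest. This gain pays for the instability that large gradients cause in the weight update.

With unbounded losses, the most extreme candidate may be too costly to include. We spread the extra weight over several extreme quantiles instead.

### 3.1 Nudging via Spanners

Fix $x$ and write $a_l=f_l(x)$. Call $h\in\mathbb R^L$ *affine* if $h_l=h_0+\langle\xi,a_l\rangle$ for some $h_0$ and $\xi$. A *spanner* of $A\subseteq[L]$ is a subset $I\subseteq A$ with $|I|\le m$ such that

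$$|h_l|\le\sum_{i\in I}|h_i|\qquad\text{for all } l\in A\text{ and all affine } h.$$

To obtain one, choose among the vectors $(1,a_l)$, $l\in A$, a basis of their span with maximal volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008). For $d=1$, the smallest and largest predictions form a spanner. We break ties by a fixed rule.

Given $w\in\Delta$ with positive entries, regard candidate $l$ as a reservoir holding mass $w_l$. Drain at unit speed each member of a spanner of the nonempty reservoirs. Recompute the spanner whenever a reservoir empties, and stop if all are empty. Let $Tb^T_l$ be the mass drained from $l$ by time $T$. Then

$$0\le b^T_l\le1,\qquad \|b^T\|_1\le m,\qquad b^T_l\le w_l/T. \tag{2}$$

**Lemma 1 (Quantile control).** For every affine $h$, the set $\{l:|h_l|>\langle b^T,|h|\rangle\}$ has $w$-mass at most $T$.

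*Proof.* Suppose reservoir $l$ is nonempty at time $T$. The spanner inequality for $l$ then holds throughout $[0,T]$, and averaging over time gives $|h_l|\le\langle b^T,|h|\rangle$. So every $l$ in the set is empty and has $w_l=Tb^T_l$. By Markov's inequality, the set has $b^T$-mass at most one. ∎

For $\varepsilon\in(0,1]$, put $\gamma=\varepsilon/m$ and $T_j=\gamma e^{-2^j}$. The *nudge* and the *nudged prediction* are

$$\nu=\gamma\sum_{j\ge1}2^{-j}b^{T_j},\qquad g_w(x)=\frac{\sum_l(w_l+\nu_l)f_l(x)}{1+\|\nu\|_1}. \tag{3}$$

Thus $\nu_l\le\gamma$ and $\|\nu\|_1\le\varepsilon$. The vectors $b^{T_j}$ coincide once $T_j<\min_lw_l$, so the series can be evaluated exactly. The nudge depends on $x$ but not on the label, and $g_w(x)$ stays in the convex hull of the predictions.

### 3.2 Learning the Weights With Mirror Descent

For $k\ge2$ and $\alpha=1/k$, let $D$ be the Bregman divergence of the Tsallis potential

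$$\Phi(w)=\sum_l\phi(w_l),\qquad \phi(u)=-\frac{m^{-\alpha}u^{1-\alpha}}{\alpha(1-\alpha)}.$$

> **Algorithm 1: Nudged stacking**
>
> **Input:** $k\ge2$, $\varepsilon\in(0,1]$, $\tau>0$. Set $\eta=\gamma/(64\tau)$ and let $w_1$ be uniform.
>
> For $t=1,\dots,n$:
>
> 1. Compute $\nu$ and $v=g_{w_t}(X_t)$ from (3).
> 2. Take a subgradient $\xi$ of $\ell(\cdot,Y_t)$ at $v$, and put $h_l=\langle\xi,f_l(X_t)-v\rangle$.
> 3. Put $S_t=\sum_l\nu_l\,\ell(f_l(X_t),Y_t)$ and $G_t=S_t+\sum_lw_{t,l}\,\ell(f_l(X_t),Y_t)$.
> 4. If $\varepsilon(G_t/\tau)^k\le1$, set $w_{t+1}=\arg\min_{p\in\Delta}\{\eta\langle p,h\rangle+D(p,w_t)\}$. Otherwise set $w_{t+1}=w_t$.
>
> **Output:** $\hat f=\frac1n\sum_{t=1}^ng_{w_t}$.

Two ideas here come from bandit theory. Offsetting a variance term with a deliberate bias is the principle of implicit exploration (Kocák et al., 2014; Neu, 2015). Tuning the Tsallis order to obtain $\log(L/m)$ follows Kwon and Perchet (2016) and Eldowa et al. (2023). The final averaging is the standard online-to-batch conversion (Cesa-Bianchi et al., 2004).

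## 4 The Statistical Floor: Oracle Guarantee

**Theorem 1 (Oracle Guarantee Without a Lipschitz Condition).** Assume (1). If $r<1$, run Algorithm 1 with

$$k=2+\log(L/m),\qquad \varepsilon=r,\qquad \tau=8e\sigma\Lambda^\theta.$$

If $r=1$, output $f_1$. Then $\mathbb ER(\hat f)\le R^*+C\sigma r\Lambda^\theta$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R(\hat f)\le R^*+C\sigma\Big(r\Lambda^\theta+\sqrt{\frac{\log(1/\delta)}n}\Big).$$

*Proof.* See Appendices B.1 and B.2.

The result carries over to out-of-fold predictions. Split the sample into $K$ equal folds, and let $f^{(-i)}_l$ be candidate $l$ trained without fold $i$. The cross-fitted risk of Zhang et al. is $R_{\rm CF}(\pi)=\frac1K\sum_iR(f^{(-i)}_\pi)$.

**Corollary 1 (Out-of-Fold Guarantee).** Suppose that the fold-trained candidates satisfy (1), conditionally on their training data. Apply Theorem 1 on each fold, and let $\bar f$ be the average of the $K$ outputs. With probability at least $1-\delta$,

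$$R(\bar f)\le\min_{\pi\in\Delta}R_{\rm CF}(\pi)+C\sigma\Big(r\Lambda^\theta+\sqrt{\frac{K\log(K/\delta)}n}\Big),$$

where $r$ and $\Lambda$ are computed with $n/K$ in place of $n$.

*Proof.* Condition on the training data of each fold, use confidence level $\delta/K$, and take a union bound. Then apply Jensen's inequality. An average of minima is at most the minimum of the average. ∎

For scalar predictions and bounded losses, the error is $O(\sigma\sqrt{K\log(LK/\delta)/n})$. This is the bound in Theorem 1 of Zhang et al., with the range of the loss in place of the product of the Lipschitz constant and the prediction bound. Their hypotheses imply ours with $\sigma$ equal to twice that product, after subtracting the minimum of $\ell(\cdot,y)$ over the prediction interval.

## 5 The Limits: Matching Lower Bounds

The libraries in this section do not depend on the data. The lower bounds therefore hold for any number of folds, with or without refitting.

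### 5.1 Main Result

**Theorem 2 (Optimal Rate of Convex Aggregation).** For all $n,d\ge1$, $L\ge4$ and $\theta\in[0,1/2]$,

$$\mathcal E_\theta\asymp\sigma\,r\,\Lambda^\theta .$$

*Proof.* The upper bound is Theorem 1. See Appendix B.3 for the lower bound.

For scalar predictions and $4\le L\le n$, this reads

$$\mathcal E_0\asymp\sigma\sqrt{\frac{\log L}n},\qquad \mathcal E_{1/2}\asymp\sigma\,\frac{\log L}{\sqrt n}.$$

In this range, upgrading Proposition 2 of Zhang et al. from selection to convex aggregation must cost a factor $\sqrt{\log L}$. When the candidates' risks are of order $\sigma$, it costs no more.

### 5.2 The Barrier: Linear Meta-Learners

**Theorem 3 (Optimal Rate for Linear Meta-Learners).** For all $n,d\ge1$, $L\ge2$ and $\theta\in[0,1/2]$,

$$\mathcal E^{\rm lin}_\theta\asymp\sigma\min\{1,\sqrt{L/n}\}.$$

The upper bound is attained with weights in the simplex.

*Proof.* See Appendix B.4.

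The benchmark $R^*$ is itself attained by fixed weights. Even so, no rule can in general find good fixed weights from $o(L)$ observations. The barrier covers Statsformer's simplex meta-learner, its nonnegative variants and any regularized version of them.

For the empirical risk minimizer, the failure extends to the comparison with the prior-free candidate, even under an ordinary loss.

**Proposition 1 (Failure of the Floor Under Log Loss).** For every $n$ there is a binary problem with $L=2n+1$ probability forecasts whose log losses are at most $\sigma=4\log(4n)$, with the following property. Every empirical risk minimizer over the simplex has risk at least $R(f_0)+\sigma/4$, where $f_0$ is a constant candidate.

*Proof.* Let $X$ be uniform on $[2n]$ and let $Y=1$. Put $f_0\equiv1/(4n)$. For $j\in[2n]$, let $f_j(x)=1/2$ if $x=j$ and $f_j(x)=(4n)^{-4}$ otherwise.

Let $A$ be the set of observed covariates. At each point of $A$, the uniform mixture of $\{f_j:j\in A\}$ predicts at least $1/(2n)$. Every remaining candidate predicts at most $1/(4n)$ there. Moving weight from the remaining candidates to this mixture strictly reduces the empirical risk, so every minimizer is supported on $A$. It therefore predicts $(4n)^{-4}$ on at least half of $[2n]$ and has risk at least $2\log(4n)$. Finally, $R(f_0)=\log(4n)$. ∎

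On this example, nudged stacking has expected excess risk $O(\sigma\sqrt{\log L/n})$. The example mixes probabilities. It does not apply to stacking logits, where the logistic loss is Lipschitz, and it contradicts no theorem of Zhang et al.

### 5.3 Heavier Tails

**Theorem 4 (Finitely Many Moments).** Replace (1) by $\max_l\|\ell_l\|_q\le\sigma$ for a single $q\ge3$, and let $\mathcal E^{(q)}$ be the resulting minimax risk. Then

$$c\,\sigma\Big(\frac Lm\Big)^{1/q}\sqrt{\frac mn}\ \le\ \mathcal E^{(q)}\ \le\ C\sigma\Big(\frac Lm\Big)^{1/q}\sqrt{\frac{qm}n}.$$

The upper bound always holds. The lower bound holds for $L\ge4$ and $n\ge L^2$.

*Proof.* See Appendix B.5.

For fixed $q$ and $d$, a polynomial dependence on the library size is thus unavoidable for every procedure.

## 6 Discussion and Conclusion

The Lipschitz assumption in Statsformer's floor compensates for the linear form of its meta-learner. For bounded losses and scalar predictions, removing it changes $\log L$ to $L$ for every linear rule. A small change in the weights at each test point restores $\log L$. Sub-Gaussian tails add the factor $\sqrt\Lambda$, which no procedure avoids.

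These rates are worst cases over losses. Our hard losses are piecewise linear with very unequal slopes, and a particular loss may permit faster rates. Algorithm 1 needs the tail parameters, and we make no claim about computing spanners efficiently for large $d$. Corollary 1 concerns the fold-trained models and does not address the effect of refitting. We have not determined the finite-moment rate for $n<L^2$.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bubeck, S. (2011). *Introduction to Online Optimization.* Lecture notes, Princeton University.
- Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory.*
- Eldowa, K., Esposito, E., Cesari, T. and Cesa-Bianchi, N. (2023). On the minimax regret for online learning with feedback graphs. arXiv:2305.15383.
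- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. arXiv:1608.04414.
- Foster, D., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic regression: The importance of being improper. *COLT.*
- Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
- Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.*
- Kocák, T., Neu, G., Valko, M. and Munos, R. (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS.*
- Kwon, J. and Perchet, V. (2016). Gains and losses are fundamentally different in regret minimization: The sparse case. *JMLR.*
- Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS.*
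- Neyman, E. and Roughgarden, T. (2022). No-regret learning with unbounded losses: The case of logarithmic pooling. arXiv:2202.11219.
- Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*; arXiv:1901.02230.
- Rakhlin, A. and Sridharan, K. (2015). Sequential probability assignment with binary alphabets and large classes of experts. Preprint.
- Tsybakov, A. (2003). Optimal rates of aggregation. *COLT.*
- Zhang, E., Sagan, N., Tse, D., Zhang, F., Pilanci, M. and Blanchet, J. (2026). Learning when to trust LLM priors: A validated framework for semantic prior integration. arXiv:2601.21410.

## Appendix A: Comparison to Prior Work

The table assumes scalar predictions, a fixed number of folds and $4\le L\le n$.

| Result | Assumption on the loss | Benchmark | Order of excess risk |
|---|---|---|---|
| Zhang et al., Theorem 1 | $L_\ell$-Lipschitz, predictions at most $B$ | convex hull | $L_\ell B\sqrt{\log L/n}$ |
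| Zhang et al., Proposition 2 | sub-Gaussian after centering | best candidate | $\sigma\sqrt{\log L/n}$ |
| Continuous exponential weights | bounded | convex hull | $\sigma\sqrt{L\log n/n}$ |
| Theorem 3, linear rules | bounded or sub-Gaussian | convex hull | $\sigma\sqrt{L/n}$, tight |
| Theorem 2, all rules | bounded | convex hull | $\sigma\sqrt{\log L/n}$, tight |
| Theorem 2, all rules | sub-Gaussian | convex hull | $\sigma\log L/\sqrt n$, tight |

Feldman's lower bounds concern empirical risk minimization, whereas Theorem 3 covers every linear rule. Foster et al. (2018) showed that predicting outside the comparison class removes a bad dependence on the norm in logistic regression. Here it removes a bad dependence on the library size. Neyman and Roughgarden (2022) handle unbounded gradients for logarithmic pooling of calibrated experts. The recent results of Høgsgaard et al. (2026) compete with a single candidate and assume a bounded, Lipschitz and strongly convex loss.

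## Appendix B: Deferred Proofs

### B.1 A Pathwise Regret Bound

**Lemma 2.** Put $V_t=2S_t+G_t\min\{1,\varepsilon(G_t/\tau)^k\}$. For every data sequence and every $\pi\in\Delta$, Algorithm 1 satisfies

$$\sum_{t=1}^n\big[\ell(g_{w_t}(X_t),Y_t)-\ell(f_\pi(X_t),Y_t)\big]\le\frac{128\,km\tau}{\varepsilon}\Big(\frac Lm\Big)^{1/k}+\sum_{t=1}^nV_t. \tag{4}$$

*Proof.* Fix a round and drop its index. Write $w^+$ for the next weight vector and $\ell_l$ for the loss of candidate $l$. All weights stay positive because $\phi'(0+)=-\infty$. We show that

$$\ell(v,y)-\ell(f_\pi(x),y)\le\frac{D(\pi,w)-D(\pi,w^+)}\eta+V. \tag{5}$$

This implies (4) by telescoping. Indeed, $\Phi\le0$ and $w_1$ is uniform, so $D(\pi,w_1)\le-\Phi(w_1)\le2k(L/m)^{1/k}$.

If the update is skipped, (5) follows from $\ell(v,y)\le G\le V$. Assume from now on that $\varepsilon(G/\tau)^k\le1$.

*Step 1: the gain from the nudge.* Convexity and nonnegativity give $h_l\le\ell_l$, and (3) gives $\langle w+\nu,h\rangle=0$. Put $U=\langle\nu,|h|\rangle$ and use $|h|=2h_+-h$ to obtain

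$$\langle w,|h|\rangle+U\le2G,\qquad -\langle w,h\rangle=\langle\nu,h\rangle\le2S-U. \tag{6}$$

Since $h$ is affine and $\langle b^{T_j},|h|\rangle\le2^jU/\gamma$, Lemma 1 gives

$$w\{l:|h_l|>2^jU/\gamma\}\le\gamma e^{-2^j}\qquad(j\ge1). \tag{7}$$

If $U=0$, this forces $h=0$ and (5) is immediate. Assume $U>0$.

*Step 2: mirror descent.* The left side of (5) is at most $-\langle\pi,h\rangle$. First-order optimality of $w^+$ and the three-point identity for $D$ give

$$-\langle\pi,h\rangle=\frac{D(\pi,w)-D(\pi,w^+)}\eta+\Gamma,\qquad \Gamma=-\langle w^+,h\rangle-\frac{D(w^+,w)}\eta .$$

It remains to show $\Gamma\le V$. We drop the simplex constraint and maximize one coordinate at a time. Let $D_\phi$ be the scalar divergence. The function

$$F_l(\lambda)=\sup_{u\ge0}\{\lambda(u-w_l)-D_\phi(u,w_l)\}$$

vanishes at zero. As long as $\alpha\lambda(mw_l)^\alpha<1$, it has derivative $u(\lambda)-w_l$, where

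$$u(\lambda)=w_l\big(1-\alpha\lambda(mw_l)^\alpha\big)^{-1/\alpha}.$$

Put $z_l=\eta(mw_l)^\alpha|h_l|$. Step 3 verifies that $\alpha z_l\le1/2$. For $|\lambda|\le\eta|h_l|$ we then have $|u(\lambda)/w_l-1|\le e^{2z_l}-1\le2z_le^{2z_l}$. Integrating up to $\lambda=-\eta h_l$ and using (6) yields

$$\Gamma\le2S-U+2\sum_lw_l|h_l|\,z_le^{2z_l}. \tag{8}$$

*Step 3: the second-order term.* Define

$$s_l=\frac{\gamma|h_l|}U,\qquad \zeta=\frac U\tau\Big(\frac{2\varepsilon G}U\Big)^\alpha,\qquad\text{so that}\qquad z_l=\frac U{64\tau}(mw_l)^\alpha s_l .$$

The bound $U\le2G$ and the update condition give

$$\varepsilon^\alpha U/\tau\le\zeta\le2\varepsilon^\alpha G/\tau\le2.$$

Suppose $s_l\le2$. By (6), $mw_ls_l\le2\varepsilon G/U$, so $z_l\le\zeta s_l^{1-\alpha}/64\le\zeta/32\le1/16$. These indices contribute at most $4G(\zeta/32)e^{1/8}\le G\zeta/7$ to the last term of (8).

Suppose $2^j<s_l\le2^{j+1}$ for some $j\ge1$. By (7), $mw_l\le\varepsilon e^{-s_l/2}$, so

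$$z_l\le\frac\zeta{64}\,s_le^{-\alpha s_l/2}.$$

Since $ue^{-u/2}\le1$ for $u\ge0$, this gives $\alpha z_l\le1/32$. It also gives $z_l\le\zeta s_l/64\le2^j/16$. By (7) again, all these indices together contribute at most

$$\sum_{j\ge1}2\gamma e^{-2^j}\cdot\frac{2^{j+1}U}\gamma\cdot\frac{2^{j+1}\zeta}{64}\cdot e^{2^j/8}=\frac{U\zeta}{32}\sum_{j\ge1}4^{j+1}e^{-\frac78 2^j}\le\frac{5G\zeta}{16}.$$

Here we used $U\le2G$ and that the last series is less than $5$.

*Step 4: cancellation.* The last term of (8) is thus at most $G\zeta/2$. By the weighted AM–GM inequality,

$$\frac{G\zeta}2=U^{1-\alpha}\Big[2\varepsilon G\Big(\frac G{2\tau}\Big)^k\Big]^\alpha\le U+\varepsilon G\Big(\frac G\tau\Big)^k .$$

The two occurrences of $U$ in (8) cancel, and $\Gamma\le V$. ∎

### B.2 Proof of Theorem 1

If $r=1$, then $R(f_1)\le\sigma$ suffices. Assume $r<1$. Norms and expectations of $S$, $G$ and $V$ below are conditional on the earlier rounds, so $w$ is fixed, although $\nu$ depends on the current covariate.

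**The cost of the nudge.** Hölder's inequality with $\nu_l\le\varepsilon/m$ and $\|\nu\|_1\le\varepsilon$ gives $S\le\varepsilon(m^{-1}\sum_l\ell_l^q)^{1/q}$. Hence

$$\|S\|_q\le\varepsilon(L/m)^{1/q}\max_l\|\ell_l\|_q. \tag{9}$$

Alternatively, Hölder's inequality and (2) give, for every $p\ge1$,

$$\sum_lb_l^{T_j}\ell_l\le m\,(mT_j)^{-1/p}\Big(\sum_lw_l\ell_l^p\Big)^{1/p}.$$

Suppose $q\ge\max\{3,\log(1/\varepsilon)\}$ and take $p=2^jq$. Then $(mT_j)^{-1/p}=(e^{2^j}/\varepsilon)^{1/p}\le e$. Using $\|\cdot\|_q\le\|\cdot\|_p$ and summing over $j$,

$$\|S\|_q\le e\varepsilon\sigma\sum_{j\ge1}2^{-j}(2^jq)^\theta\le7\varepsilon\sigma q^\theta. \tag{10}$$

Recall that $\varepsilon=r$. If $q\ge\Lambda$, then either $q\ge\log(L/m)$ and we use (9), or (10) applies. In both cases

$$\|S\|_q\le7r\sigma q^\theta,\qquad \|G\|_q\le8\sigma q^\theta\qquad(q\ge\Lambda). \tag{11}$$

In particular, $\mathbb E(G/\tau)^\Lambda\le e^{-\Lambda}$.

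**The remaining part of $V$.** If $L/m\le1/r$, then $\Lambda=k+1$, and

$$\mathbb E\big[rG(G/\tau)^k\big]=r\tau\,\mathbb E(G/\tau)^\Lambda\le r\tau.$$

Otherwise $e^{-\Lambda}\le r$. Splitting according to whether $G\le\tau$ gives

$$\mathbb E\big[G\min\{1,r(G/\tau)^k\}\big]\le r\tau+\tau\,\mathbb E(G/\tau)^\Lambda\le2r\tau .$$

Together with (11), this shows $\mathbb EV\le3r\tau$.

**From regret to risk.** Since $(L/m)^{1/k}\le e$ and $km=nr^2$, the first term on the right of (4) is at most $128e\,nr\tau$. Let $\pi$ attain $R^*$, and define the martingale differences

$$W_t=\big[R(g_{w_t})-\ell(g_{w_t}(X_t),Y_t)\big]-\big[R^*-\ell(f_\pi(X_t),Y_t)\big]+V_t-\mathbb E_{t-1}V_t .$$

Jensen's inequality and Lemma 2 give

$$R(\hat f)-R^*\le(128e+3)\,r\tau+\frac1n\sum_{t=1}^nW_t .$$

Taking expectations proves the first claim.

For the second claim, note that $0\le\ell(g_{w_t}(X_t),Y_t)\le G_t$ and $0\le V_t\le3G_t$. Also $0\le\ell(f_\pi(X_t),Y_t)\le\sum_l\pi_l\ell_l$. Since $r\sqrt\Lambda\le\sqrt3$, (11) implies, for all $q\ge1$,

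$$\|G\|_q\le\sigma\sqrt q+7r\sigma\sqrt{\max\{q,\Lambda\}}\le C\sigma\sqrt q.$$

So $W_t$ is conditionally centered with moments at most $C\sigma\sqrt q$. By the standard equivalence of sub-Gaussian conditions, $\mathbb E_{t-1}e^{uW_t}\le e^{Cu^2\sigma^2}$ for all real $u$. A Chernoff bound completes the proof. ∎

### B.3 Proof of Theorem 2

We split the library into independent blocks, as in multitask lower bounds for bandits (see Eldowa et al., 2023). The new feature is that a candidate matters even at a tiny weight, while its own loss is rarely nonzero.

**Lemma 3 (A Hard Family).** Let $1\le d_0\le d$ and $J,N\ge2$ be integers with $d_0JN\le L$, and let $H>0$. There are a loss on $\mathbb R^d$, a library and a finite family of distributions such that:

1. Under each distribution, $\ell_l\in\{0,H\}$ and $\mathbb P(\ell_l=H)\le1/J$ for every $l$.
2. Under some distribution in the family, any given procedure has expected excess risk at least
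$$\frac H{512}\min\Big\{\frac1J,\sqrt{\frac{d_0\log N}n}\Big\}.$$

*Proof.* Put $\kappa=d_0J$ and $\rho=\min\{\frac12,\frac J8\sqrt{d_0\log N/n}\}$.

*Construction.* Let $X=(j,\omega)$ be uniform on $[J]\times\{\pm1\}^N$. The candidate indexed by $(j',i,a)\in[J]\times[d_0]\times[N]$ predicts the basis vector $e_i$ if $j=j'$ and $\omega_a=1$. Otherwise it predicts $0$. Pad the library with duplicates.

The family is indexed by $\mu\in[N]^{J\times d_0}$. Given $X=(j,\omega)$, put $s_i=\omega_{\mu_{ji}}$. The labels and losses are:

| Label | Conditional probability | Loss at $u$ |
|---|---|---|
| $0$ | $1/2$ | $H\lVert u\rVert_1$ |
| $i\in[d_0]$ | $(1+\rho s_i)/(2\kappa)$ | $H(1-\kappa u_i)_+$ |
| $*$ | the remainder | $0$ |

The labels in $[d_0]$ have total probability at most $3/(4J)$, so $*$ has probability at least $1/8$. Each candidate's loss is $0$ or $H$, and it is $H$ with probability at most $1/(4J)+3/(4J)$. This proves the first claim.

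*Reduction to testing.* With $t_i=\kappa u_i$, the conditional risk of a prediction $u$ is at least

$$\frac H{2\kappa}\sum_{i\le d_0}\big[|t_i|+(1+\rho s_i)(1-t_i)_+\big],$$

with equality if the remaining coordinates of $u$ vanish. Clipping $t_i$ to $[0,1]$ does not increase the bracket, which then equals $1+\rho s_i(1-t_i)$. The uniform mixture of the $\kappa$ candidates $(j,i,\mu_{ji})$ has $t_i=(1+s_i)/2$.

For a fitted predictor, let $\psi_{ji}(\omega)\in[-1,1]$ be the value of $2t_i-1$ after clipping. Put $\hat\psi_{ji}(a)=\mathbb E_\omega[\psi_{ji}(\omega)\omega_a]$. Comparing with the mixture above gives

$$R(\hat f)-R^*\ge\frac{H\rho}{4J}\cdot\frac1\kappa\sum_{j,i}\big(1-\hat\psi_{ji}(\mu_{ji})\big). \tag{12}$$

By Bessel's inequality, $\sum_a\hat\psi_{ji}(a)^2\le1$, so at most one $a$ has $\hat\psi_{ji}(a)>3/4$. Call it $\hat\mu_{ji}$, and set $\hat\mu_{ji}=1$ if there is none. Each summand in (12) is at least $\frac14\mathbf 1\{\hat\mu_{ji}\ne\mu_{ji}\}$.

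*Testing bound.* Draw $\mu$ uniformly and condition on all entries except $\mu_{ji}$. Let $P_a$ be the law with $\mu_{ji}=a$. Let $Q$ be the law in which $s_i$ is replaced by $0$ on block $j$.

These laws differ only on block $j$, and only in the labels $i$ and $*$. There the conditional $\chi^2$ divergence of $P_a$ from $Q$ is at most $(\rho/2\kappa)^2(2\kappa+8)\le2\rho^2/\kappa$. Hence

$$\mathrm{KL}(P_a^n\,\|\,Q^n)\le\frac{2n\rho^2}{\kappa J}\le\frac{\log N}{32}.$$

Let $p$ be the average probability that $\hat\mu_{ji}=\mu_{ji}$. With data drawn from $Q$, this probability would be $1/N$. By data processing, the binary divergence satisfies $\mathrm{kl}(p,1/N)\le(\log N)/32$.

On the other hand, $\mathrm{kl}(3/4,1/N)>(\log N)/32$. For $N=2$ the left side is at least $1/8$ by Pinsker's inequality. For $N\ge3$ it is at least $\frac34\log N-\log2$. So $p<3/4$, and (12) has expectation at least $H\rho/(64J)$. This proves the second claim. ∎

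To prove Theorem 2, choose

$$d_0=\min\{d,\lfloor L/4\rfloor\},\qquad N=\lfloor\sqrt{L/d_0}\rfloor,\qquad J=\max\{2,\min\{N,\lfloor1/r\rfloor\}\},\qquad H=\sigma(\log J)^\theta .$$

Then $m/8\le d_0\le m$ and $2\le J\le N$, so $d_0JN\le L$. With $u=(\log J)/q$,

$$\|\ell_l\|_q\le HJ^{-1/q}=\sigma q^\theta u^\theta e^{-u}\le\sigma q^\theta ,$$

so (1) holds.

Next, $1/J\ge r/2$ and $\log N\gtrsim2+\log(L/m)$. The minimum in Lemma 3 is therefore at least $cr$. Finally, $J\ge2$ and $J\ge\frac12\min\{\sqrt{L/m},1/r\}$, so $\log J\gtrsim\Lambda$. Lemma 3 gives $\mathcal E_\theta\ge c\sigma r\Lambda^\theta$. ∎

### B.4 Proof of Theorem 3

**Upper bound.** Apply Theorem 1 to the constant candidates $e_1,\dots,e_L\in\mathbb R^L$, with prediction space $\Delta$ and loss $(\pi,(x,y))\mapsto\ell(f_\pi(x),y)$. The candidates' losses are unchanged, and now $m=L$, $\Lambda=3$ and $r=\min\{1,\sqrt{2L/n}\}$. The nudge no longer depends on $x$, so the output is a fixed element of $\Delta$.

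**Lower bound.** It suffices to treat $d=1$ and $\theta=0$. Put $J=\lfloor L/2\rfloor$ and $\rho=\frac13\min\{1,\sqrt{J/n}\}$.

Let $\varsigma$ be a uniform sign. With probability $1/2$, let $X=(0,\varsigma)$. Otherwise let $X=(j,a,\varsigma)$, with $(j,a)$ uniform on $[J]\times\{\pm1\}$. Candidate $(j,a)$ predicts $\varsigma$ at $(0,\varsigma)$ and at $(j,a,\varsigma)$, and predicts $0$ elsewhere. Duplicate one candidate if $L$ is odd.

Fix $\mu\in\{\pm1\}^J$. At $(0,\varsigma)$ the label is $0$ with probability $1/4$. At $(j,a,\varsigma)$ it is $\varsigma$ with probability $(1+\rho a\mu_j)/2$. In all other cases it is $*$. With $\varphi(t)=\max\{0,1-t,1-2t\}$, define

$$\ell(u,0)=\sigma|u|,\qquad \ell(u,\pm1)=\sigma\varphi(\pm Ju),\qquad \ell(u,*)=0 .$$

Every candidate's loss is almost surely $0$ or $\sigma$.

Consider $f=b+\sum_{j,a}\pi_{ja}f_{ja}$ with real coefficients, and put $t_{ja}=J\pi_{ja}$. By Jensen's inequality over $\varsigma$, removing $b$ does not increase the risk. Using $|\sum t_{ja}|\ge\sum t_{ja}$, we get

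$$R(f)\ge\frac\sigma{8J}\sum_{j,a}\big[t_{ja}+(1+\rho a\mu_j)\varphi(t_{ja})\big],$$

with equality when $b=0$ and $\pi\ge0$.

Since $\rho\le1/2$, each bracket is nonincreasing on $(-\infty,0]$ and increasing on $[1,\infty)$. We may therefore clip $t_{ja}$ to $[0,1]$. The two brackets with index $j$ then sum to $2-\rho\mu_j\psi_j$, where $\psi_j=t_{j,+1}-t_{j,-1}\in[-1,1]$. The uniform mixture of the candidates $(j,\mu_j)$ has $\psi_j=\mu_j$. Thus

$$R(f)-R^*\ge\frac{\sigma\rho}{8J}\sum_j(1-\mu_j\psi_j).$$

The laws of the sample under two parameters that differ only in $\mu_j$ have Kullback–Leibler divergence at most

$$\frac n{2J}\cdot\frac{4\rho^2}{1-\rho^2}\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\mu$ and any linear meta-learner, it follows that $\mathbb E[\mu_j\psi_j]\le1/2$. The average excess risk is at least $\sigma\rho/16\gtrsim\sigma\min\{1,\sqrt{L/n}\}$. ∎

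### B.5 Proof of Theorem 4

**Upper bound.** Put $M=(L/m)^{1/q}$ and $\varepsilon=\sqrt{qm/n}$. If $\varepsilon M>1$, output $f_1$, whose risk is at most $\sigma$.

Otherwise run Algorithm 1 with $k=q-1$ and $\tau=2\sigma M^{-1/k}$. By (9), $\|S\|_q\le\varepsilon M\sigma$ and $\|G\|_q\le2\sigma$. Hence

$$\mathbb EV\le2\varepsilon M\sigma+\varepsilon\,(2\sigma)^q/\tau^k=4\varepsilon M\sigma .$$

Since $\tau(L/m)^{1/k}=2\sigma M$, the first term on the right of (4) is at most $256\,n\varepsilon M\sigma$. Taking expectations in (4) and applying Jensen's inequality bounds the excess risk by $260\,\varepsilon M\sigma$.

**Lower bound.** Apply Lemma 3 with $d_0$ as in Appendix B.3 and

$$N=2,\qquad J=\lfloor L/(2d_0)\rfloor,\qquad H=\sigma J^{1/q}.$$

Then $\|\ell_l\|_q\le\sigma$ and $J\ge\max\{2,L/(4m)\}$. If $n\ge L^2$, then $1/J\ge\sqrt{d_0/n}$. The lemma gives an excess risk of at least $c\sigma(L/m)^{1/q}\sqrt{m/n}$. ∎
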